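\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{A Direct Synthesis of Maximally Permissive Covert Attackers Against Unknown Supervisors Under Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary knows a finite plant and finitely many observations of its behavior under a safe supervisor, but does not know the supervisor. It can replace or delete certain sensor readings and enable or disable certain actuator events. A theorem of Tai, Lin, Zhu and Su states that, if all controllable events are observable, one can decide whether some attacker is covert and damage-reachable against every safe supervisor consistent with the observations, and can compute the most permissive such attacker. We give a simpler, self-contained proof. An attacked run requires only that the supervisor accept a certain finite set of strings. Adding these strings to the observations and taking the least supervisor that accepts them all gives the worst case for that run. This removes the unknown supervisor from the problem without a command-nondeterministic supervisor, and it lowers the complexity bound from doubly to singly exponential in the number of plant states. We also correct the marking of the transformed plant in the original preprint.
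\end{abstract}

\section{Introduction}

A covert attacker on a discrete-event system tampers with a supervisory control loop in order to cause damage without first being detected. For a known supervisor, the synthesis of such attackers is well understood. Sensor attacks are treated in \cite{Su18,Goes17}. Actuator attacks and combined attacks are treated in \cite{LZS,LS}, where the attacker is regarded as a supervisor for the rest of the loop.

Lin, Tai, Zhu and Su \cite{LTZS} replaced knowledge of the supervisor by a finite set of observations and gave a sound but incomplete procedure. The obstacle is that infinitely many supervisors may explain the observations, and one attacker must succeed against all of them. Tai, Lin, Zhu and Su \cite{TLZS,TLZSj} then treated safe supervisors under the normality assumption that controllable events are observable. Their main theorem says that the problem reduces to supervisor synthesis for a finite transformed plant, that it is decidable, and that a supremal solution can be computed whenever a solution exists \cite[Theorems IV.5--IV.8]{TLZS}.

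Their proof, the only one we know of, chains two syntheses. The first produces a command-nondeterministic supervisor that embeds all safe supervisors. This is pruned by an automaton for the observations, converted to an attacked version, and composed with a completed, attacked version of the least consistent supervisor. The result is used in the plant for the second synthesis.

We prove the theorem for the same model, with sensor replacement/deletion and actuator enablement/disablement attacks, under the same assumptions. The contributions are the following.
\begin{itemize}
\item For each run $s$ we write down one supervisor $S_s$ that detects $s$ if any safe consistent supervisor does. Soundness and completeness then follow from inclusions between languages (Theorem IV.1). The command-nondeterministic supervisor and the automata derived from it are not needed. In \cite{TLZS}, a detecting supervisor is asserted to exist but is not constructed.
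\item Control commands do not appear in our transformed plant. The resulting algorithm is singly exponential in the number of plant states, and polynomial if all events are observable. The bound given in \cite{TLZS} is doubly exponential.
\item The particular transformed plant printed in \cite{TLZS} marks too many states, and a four-state example shows that Theorem IV.5 there fails as printed. We repair the marking and prove that statement too. Our main proof does not depend on this part.
\end{itemize}
Several ingredients come from earlier work. Testing damage against the least consistent supervisor is due to \cite{LTZS}, and treating the attacker as a supervisor follows \cite{LZS,LS}. Pairing a true state estimate with the state of the deceived supervisor is in the spirit of \cite{Goes17}. Lemma II.1 is a form of the classical formulas for extremal controllable languages \cite{WR,Brandt,LC}.

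Section II fixes notation. Section III states the model and describes its runs. Section IV proves the theorem and then discusses the plant of \cite{TLZS}. Section V concludes.

\section{Preliminaries}

Automata are deterministic with partial transition functions. We write $L(\cdot)$ and $L_m(\cdot)$ for closed and marked behavior, $\|$ for synchronous product, and $P_\Theta$ for the projection that erases all events outside $\Theta$. We write $t\le s$ if $t$ is a prefix of $s$, and $\overline{s}$ for the set of prefixes of $s$.

Fix finite alphabets $U\subseteq\Theta$. A \emph{$(\Theta,U)$-policy} is a nonempty, regular, prefix-closed language $K\subseteq\Theta^*$ with $KU\subseteq K$. Consider a finite automaton in which, at every state, all events of $U$ are defined and all events outside $\Theta$ are self-loops. Its closed behavior is $P_\Theta^{-1}(K)$ for a policy $K$, and every policy arises in this way. We identify such an automaton with its policy.

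\medskip
\emph{Lemma II.1:} Let $X,Z\subseteq\Theta^*$ be regular, with $X$ nonempty and prefix-closed.
\begin{enumerate}[(i)]
\item $XU^*$ is the least policy containing $X$.
\item A policy is disjoint from $Z$ iff it is contained in
\[
\Av(Z)=\{w\in\Theta^*\mid \overline{w}\,U^*\cap Z=\varnothing\},
\]
and $\Av(Z)$ is a policy if it is nonempty.
\end{enumerate}

\emph{Proof:} Part (i) is immediate. A policy containing $w$ contains $\overline{w}U^*$, and $\Av(Z)\cap Z=\varnothing$; this gives the equivalence in (ii). The set $\Av(Z)$ is prefix-closed and closed under appending events of $U$. To generate it, take a complete automaton for $Z$ and delete the states from which a string in $U^*$ leads to acceptance. \done

\textbf{Notation.} The plant alphabet is $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$, split into controllable and uncontrollable events, and into observable and unobservable events. \emph{Throughout, $\Sigma_c\subseteq\Sigma_o$.} Put $\Sigma_u=\Sigma_{uc}\cap\Sigma_o$ and $P_o=P_{\Sigma_o}$. The set of control commands is $\Gamma=\{\gamma\mid\Sigma_{uc}\subseteq\gamma\subseteq\Sigma\}$.

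The attacker can tamper with readings of $\Sigma_{s,a}\subseteq\Sigma_o$ and with the enablement of $\Sigma_{c,a}\subseteq\Sigma_c$. For $\sigma\in\Sigma_{s,a}$, the event $\sigma^\#\in\Sigma_{s,a}^\#$ means that the attacker sends $\sigma$ to the supervisor. The attacker observes
\[
\Delta=\Sigma_o\cup\Sigma_{s,a}^\#\cup\{stop\},
\]
and we put $\pi=P_\Delta$.

\section{Component Models Under Attack}

Subsections A--E restate the model of \cite{TLZS}.

\subsection{Sensor attack constraints $AC$}

The three-state automaton $AC$ generates the prefixes of the strings in
\[
\bigl(\Sigma_{uo}\ \cup\ \Gamma\ \cup\ \Sigma_o\,stop\ \cup\ \Sigma_{s,a}\Sigma_{s,a}^\#\,stop\bigr)^*.
\]
A \emph{round} is a segment from an event of $\Sigma_o$ to the next $stop$. A round in $\Sigma_{s,a}\,stop$ is a \emph{deletion}. Every other round contains exactly one \emph{report}, that is, an event of $(\Sigma_o-\Sigma_{s,a})\cup\Sigma_{s,a}^\#$.

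Let $r$ be the morphism that fixes the events of $\Sigma_o-\Sigma_{s,a}$, maps $\sigma^\#$ to $\sigma$, and erases all other events. We call $r(s)$ the \emph{view} after $s$. It is the string that the supervisor has received.

\subsection{Plant $G$}

The plant is a finite automaton $G=(Q,\Sigma,\xi,q^{init},Q_d)$ whose marker states $Q_d$ are deadlocked damage states. Put
\[
L=P_o(L(G)),\qquad D=P_o(L_m(G)),
\]
and write $q(s)=\xi(q^{init},P_\Sigma(s))$.

\medskip
\textbf{Example III.1} A tank signals a high level $h$ or a low level $\ell$, after which its outlet may be closed by the event $c$:
\[
0\xrightarrow{h}1\xrightarrow{c}3,\qquad 0\xrightarrow{\ell}2\xrightarrow{c}0.
\]
Here $q^{init}=0$, $Q_d=\{3\}$, $\Sigma_o=\Sigma$, $\Sigma_c=\{c\}$, $\Sigma_{s,a}=\{h,\ell\}$ and $\Sigma_{c,a}=\varnothing$. Thus $D=(\ell c)^*hc$.

\subsection{Command execution $CE^A$}

The automaton $CE^A$ over $\Sigma\cup\Gamma$ starts in an idle state. There the events of $\Sigma_{uc}$ are self-loops, and each command $\gamma$ leads to a state $q^\gamma$. At $q^\gamma$ the events of $\Sigma_{uo}$ are self-loops, and the events of $(\gamma\cup\Sigma_{c,a})\cap\Sigma_o$ return to the idle state.

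\subsection{Unknown supervisor $BT(S)^A$}

A supervisor is a finite automaton over $\Sigma$ that never disables an event of $\Sigma_{uc}$ and never changes state on $\Sigma_{uo}$. As $\Sigma_{uo}\subseteq\Sigma_{uc}$, it is a $(\Sigma_o,\Sigma_u)$-policy $S$. Its command after $v\in S$ is
\[
\gamma_S(v)=\Sigma_{uo}\cup\{\sigma\in\Sigma_o\mid v\sigma\in S\}.
\]
Without attack, the controlled plant generates $L(G)\cap P_o^{-1}(S)$, whose projection is $L\cap S$. The supervisor is \emph{safe} if this controlled plant never reaches $Q_d$, that is, if $S\cap D=\varnothing$.

The adversary holds a finite set of observations $O=L(M_o)$, where $M_o$ has state set $Q_o$. A supervisor $S$ is \emph{consistent} with $O$ if $O\subseteq L\cap S$. We call it \emph{admissible} if it is safe and consistent. As in \cite{TLZS}, $O$ was recorded under a safe supervisor, so an admissible supervisor exists and $O\subseteq L$. By Lemma II.1, $S^\downarrow=O\Sigma_u^*$ and $S^\uparrow=\Av(D)$ are admissible, and
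\begin{equation}\label{eq:interval}
S\text{ is admissible}\iff S^\downarrow\subseteq S\subseteq S^\uparrow .
\end{equation}

Under attack, the supervisor raises an alarm when its view could not have occurred without attack. It is modelled by $BT(S)^A$, over $\Sigma\cup\Sigma_{s,a}^\#\cup\Gamma$. This has states $v^{com}$ and $v$ for $v\in L\cap S$, a deadlocked state $q^{detect}$, and initial state $\varepsilon^{com}$. Its transitions are as follows.
\begin{enumerate}[1.]
\item The command $\gamma_S(v)$ leads from $v^{com}$ to $v$.
\item At $v$ there is a self-loop for each event of $\Sigma_{uo}$, and for each $\sigma\in\Sigma_{s,a}$ with $\sigma\in\Sigma_{c,a}$ or $v\sigma\in L\cap S$.
\item A report $e$ leads from $v$ to $(v\,r(e))^{com}$ if $v\,r(e)\in L\cap S$, and to $q^{detect}$ otherwise.
\end{enumerate}
This is the finite automaton of \cite[Section III-D]{TLZS}, unfolded along the view. Indeed, no command disables an unobservable event, so the supervisor and monitor used there accept $\sigma$ after $v$ exactly when $v\sigma\in L\cap S$. Unfolding changes neither the strings generated nor the strings leading to $q^{detect}$.

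\subsection{Sensor-actuator attacker}

An attacker is a finite automaton over $\Delta\cup\Sigma_{uo}\cup\Gamma$ that changes state only on $\Delta$ and disables only events of $\Sigma_{c,a}\cup\Sigma_{s,a}^\#\cup\{stop\}$. Thus it is a $(\Delta,\Sigma_o-\Sigma_{c,a})$-policy $A$. Put $\mathcal B_S=G\|CE^A\|AC\|BT(S)^A$. The attacked closed loop is $\mathcal B_S\|A$, and
\begin{equation}\label{eq:loop}
L(\mathcal B_S\|A)=L(\mathcal B_S)\cap\pi^{-1}(A).
\end{equation}

\subsection{Runs}

After detection only $stop$ can occur, and it moves neither the plant nor the supervisor. We therefore consider the strings of $\mathcal B_S$ no proper prefix of which reaches $q^{detect}$. Erasing their commands gives the prefix-closed set $R(S)$ of \emph{runs against $S$}.

\medskip
\emph{Proposition III.1:} Let $s\in R(S)$ and $v=r(s)$. Then $s$ ends in detection iff $v\notin L\cap S$. For $e\in\Delta\cup\Sigma_{uo}$, we have $se\in R(S)$ iff all of the following hold:
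\begin{enumerate}[(a)]
\item $se\in L(AC)$ and $P_\Sigma(se)\in L(G)$;
\item if $e\in\Sigma_c$, the last round of $s$, if any, is not a deletion;
\item $v\in L$, and $ve\in L$ if $e\in\Sigma_{s,a}-\Sigma_{c,a}$;
\item $v\in S$, and $ve\in S$ if $e\in\Sigma_c-\Sigma_{c,a}$.
\end{enumerate}

\emph{Proof:} The first claim is rule 3. So (a) and $v\in L\cap S$ are necessary for $se\in R(S)$, and we assume them.

The event $stop$ involves only $AC$. An event of $\Sigma_{s,a}^\#$ follows a self-loop at $v$ and is allowed by rule 3. For these events, $se$ is a run and (b)--(d) hold.

Now let $e\in\Sigma$. By (a), all rounds of $s$ are complete. Every round leaves $CE^A$ idle. After a deletion no command is issued. Initially, and after any other round, rule 1 forces a command before the next plant event, and unobservable events leave that command in force. Hence $CE^A$ is idle if the last round was a deletion, and otherwise holds $\gamma_S(v)$. So it allows $e$ iff (b) and (d) hold.

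Finally, $BT(S)^A$ allows $e$ at $v$ unless $e\in\Sigma_{s,a}-\Sigma_{c,a}$ and $ve\notin L\cap S$. For $e\in\Sigma_{s,a}-\Sigma_{c,a}$, the condition $ve\in S$ already follows from (d) or from $S\Sigma_u\subseteq S$. What remains is (c). \done

\section{Direct Synthesis of Maximally Permissive Covert Attackers}

We use the following notions from \cite{TLZS}.

\medskip
\emph{Definition IV.1:} An attacker $A$ is \emph{covert} against $S$ if $\mathcal B_S\|A$ cannot reach $q^{detect}$ with the plant outside $Q_d$. It is \emph{damage-reachable} against $S$ if the plant can reach $Q_d$ in $\mathcal B_S\|A$. It is \emph{successful} if it has both properties against every admissible $S$.

\medskip
\emph{Definition IV.2:} A successful attacker $A$ is \emph{maximally permissive}, or \emph{supremal}, if $L(\mathcal B_S\|A')\subseteq L(\mathcal B_S\|A)$ for all successful $A'$ and all admissible $S$.

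\medskip
\textbf{Problem 1:} From $G$, $O$ and $(\Sigma_o,\Sigma_{s,a},\Sigma_{c,a})$, decide whether a successful attacker exists, and if so compute a maximally permissive one.

\medskip
Call $s\in R(S)$ \emph{damaging} if $q(s)\in Q_d$, and \emph{exposing} against $S$ if $q(s)\notin Q_d$ and $r(s)\notin L\cap S$. By \eqref{eq:loop} and Proposition III.1, $A$ is covert against $S$ iff $\pi(s)\notin A$ for every exposing run $s$. It is damage-reachable against $S$ iff $\pi(s)\in A$ for some damaging run $s$.

\subsection{Main idea}

Only condition (d) mentions the supervisor, and it only asks that certain strings belong to $S$. A run therefore constrains $S$ in the same way as the observations do. Among the supervisors that meet both constraints, the least one raises an alarm whenever any of them does. So each run has to be tested against just one supervisor, which can be read off the run.

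\subsection{Solution methodology}

\noindent\textbf{Step 1: Elimination of the unknown supervisor}

Collect $\varepsilon$ and the strings tested in (d) along $s$:
\[
\begin{aligned}
N(s)={}&\{\varepsilon\}\cup\{r(t)\mid t\le s,\ t\ne s\}\\
&\cup\{r(t)e\mid te\le s,\ e\in\Sigma_c-\Sigma_{c,a}\}.
\end{aligned}
\]
The view grows by at most one letter per event. Hence the finite set $N(s)$ is prefix-closed and contains all proper prefixes of $r(s)$. Conditions (a)--(c) do not depend on $S$, so every admissible $S$ satisfies
\begin{equation}\label{eq:runs}
R(S)=\{s\in R(S^\uparrow)\mid N(s)\subseteq S\}.
\end{equation}
By Lemma II.1(i), the least supervisor containing $O\cup N(s)$ is
\[
S_s=(O\cup N(s))\,\Sigma_u^* .
\]
Define
\[
\begin{aligned}
E&=\{s\in R(S^\uparrow)\mid q(s)\notin Q_d,\ r(s)\notin L\cap S_s\},\\
F&=\{s\in R(S^\uparrow)\mid q(s)\in Q_d,\ N(s)\subseteq S^\downarrow\}.
\end{aligned}
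\]

\emph{Theorem IV.1:} An attacker $A$ is covert against all admissible supervisors iff $A\cap\pi(E)=\varnothing$. It is damage-reachable against all of them iff $A\cap\pi(F)\ne\varnothing$.

\emph{Proof:} We show that $E$ consists of the runs that are exposing against some admissible supervisor. Let $s$ be exposing against an admissible $S$. By \eqref{eq:runs}, $s\in R(S^\uparrow)$ and $O\cup N(s)\subseteq S$. Thus $S_s\subseteq S$, and so $s\in E$. Conversely, let $s\in E$. Then $O\cup N(s)\subseteq S^\uparrow$, so $S^\downarrow\subseteq S_s\subseteq S^\uparrow$, and $S_s$ is admissible by \eqref{eq:interval}. By \eqref{eq:runs}, $s$ is a run against $S_s$, and it is exposing by the definition of $E$.

By \eqref{eq:interval} and \eqref{eq:runs}, $F$ is the set of damaging runs against $S^\downarrow$, and each of them is a run against every admissible supervisor. Since $S^\downarrow$ is itself admissible, the second claim follows. \done

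\noindent\textbf{Step 2: Construction of the transformed plant $\mathcal T$}

\medskip
\emph{Proposition IV.1:} One can construct a finite automaton $\mathcal T$ with $L(\mathcal T)=R(S^\uparrow)$ and $L_m(\mathcal T)=F$, together with a set of \emph{bad} states reached by exactly the strings of $E$.

\emph{Proof:} After a run $s$ with view $v$, the automaton stores $q(s)$ and the following \emph{memory}:
\begin{enumerate}[1.]
\item the state of $AC$, and whether the last completed round was a deletion;
\item the estimate $X(v)=\{\xi(q^{init},t)\mid t\in L(G),\ P_o(t)=v\}$;
\item the state of $M_o$ after $v$ or, if $v\notin O$, whether $v\in S^\downarrow$;
\item whether $N(s)\subseteq S^\downarrow$;
\item the set $Y=\{\sigma\in\Sigma_o\mid v\sigma\in N(s)\}$, and the truth value $b$ of $v\in N(s)\Sigma_u^*$.
\end{enumerate}
On an event $e$, items 1--3 are updated in the usual way, and item 4 is updated using item 3. For item 5, first add $e$ to $Y$ if $e\in\Sigma_c-\Sigma_{c,a}$. If $e$ is not a report, set $b$ to true. If it is a report, set $b$ to the truth value of $r(e)\in\Sigma_u\cup Y$ and then empty $Y$.

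These data decide (a)--(d) for $S^\uparrow$. Indeed, $v\in L$ iff $X(v)\neq\varnothing$. The proper prefixes of $v$ lie in $N(s)\subseteq S^\uparrow$, so $v\in S^\uparrow$ iff no string of $\Sigma_{uc}^*$ leads from $X(v)$ to $Q_d$. If $v$ passes these tests, the same tests apply to $ve$. The data also decide membership in $F$ and in $E$, because $v\in S_s$ iff $v\in S^\downarrow$ or $b$ holds. \done

\noindent\textbf{Step 3: Synthesis of the attacker}

\medskip
\noindent\textbf{Procedure 1:}
\begin{enumerate}[1.]
\item Project $\mathcal T$ onto $\Delta$ by the subset construction, keeping the empty subset so that the result is complete.
\item Delete every subset from which a string in $(\Sigma_o-\Sigma_{c,a})^*$ leads to a subset containing a bad state.
\item If a subset containing a marker state is still reachable, return the automaton, with self-loops added for $\Sigma_{uo}\cup\Gamma$. Otherwise report that there is no successful attacker.
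\end{enumerate}
By the proof of Lemma II.1, the automaton left after the deletion generates
\[
A^\star=\Av(\pi(E)),
\]
where $\Av$ is taken with respect to $(\Delta,\Sigma_o-\Sigma_{c,a})$. The final step tests whether $A^\star\cap\pi(F)\ne\varnothing$.

\medskip
\emph{Theorem IV.2 (Main theorem):} Let $\Sigma_c\subseteq\Sigma_o$, and let $O$ be consistent with some safe supervisor.
\begin{enumerate}[(i)]
\item An attacker $A$ is successful iff $\mathcal T\|A$ reaches a marker state of $\mathcal T$ and no bad state.
\item A successful attacker exists iff $A^\star\cap\pi(F)\ne\varnothing$. In that case $A^\star$ is successful and maximally permissive.
\end{enumerate}
Hence Problem 1 reduces to supervisor synthesis for the finite plant $\mathcal T$, it is decidable, and Procedure 1 solves it.

\emph{Proof:} Part (i) combines Theorem IV.1 and Proposition IV.1. Suppose that $A$ is successful. Then it avoids $\pi(E)$, so $A\subseteq A^\star$ by Lemma II.1(ii). Since $A$ meets $\pi(F)$, so does $A^\star$. Conversely, suppose that $A^\star$ meets $\pi(F)$. Then it is nonempty, hence an attacker, and it avoids $\pi(E)$. So it is successful. It contains every successful attacker, and is therefore maximally permissive by \eqref{eq:loop}. \done

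We next bound the cost of Procedure 1. Suppose a controllable event leaves the view unchanged at the end of its round. That round is a deletion, and by (b) no further controllable event occurs until the view changes. Hence $|Y|\le1$, and the memory takes $\mathcal O(2^{|Q|}|Q_o||\Sigma|)$ values.

Unobservable events do not change the memory: they occur only before the first round or after a completed one, when the view already lies in $N(s)$. So all states in a reachable subset have the same memory. It follows that Procedure 1 builds
\[
\mathcal O\bigl(4^{|Q|}\,|Q_o|\,|\Sigma|\bigr)
\]
subsets and runs in time $4^{|Q|}\,\mathrm{poly}(|Q|,|Q_o|,|\Sigma|)$. If $\Sigma_o=\Sigma$, estimates and subsets have at most one element. There are then $\mathcal O(|Q|^2|Q_o||\Sigma|)$ subsets, and the time is polynomial.

\medskip
\textbf{Example IV.1} In Example III.1, no admissible supervisor ever raises an alarm. Inductively, the view is in $(\ell c)^*$ whenever the plant is in state $0$, so both $h^\#$ and $\ell^\#$ are accepted. The event $c$ can follow only if $\ell$ was reported and the supervisor enabled $c$, and then it is accepted too. Thus $E=\varnothing$ and $A^\star=\Delta^*$. Every damaging run $s$ has $\ell c\in N(s)$. For $O=\{\varepsilon,\ell\}$ we get $F=\varnothing$, and no attacker is successful. For $O=\{\varepsilon,\ell,\ell c\}$ we have $h\,\ell^\#\,stop\,c\in F$, and $A^\star$ is successful.

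\subsection{The transformed plant of the original proof}

This subsection is not used above. Theorem IV.5 of \cite{TLZS} states the reduction for the plant
\[
\mathcal P=G\|CE^A\|AC\|OCNS^A\|\overline{S^{\downarrow,A}},
\]
whose last two factors are defined as follows.
\begin{itemize}
\item Take the unattacked plant with explicit commands. Let $NS$ be its supremal safe supervisor that observes $\Sigma_o\cup\Gamma$ and can disable exactly the commands other than $\Sigma_{uc}$. The automaton $OCNS^A$ follows rules 1--3 of Section III-D with two changes. At view $v$ it may issue any $\gamma\supseteq\{\sigma\mid v\sigma\in O\}$ that $NS$ allows, and the test $v\sigma\in S$ is replaced by $\sigma\in\gamma$.
\item $S^{\downarrow,A}$ is over $\Sigma\cup\Sigma_{s,a}^\#$. It follows rules 2 and 3, with $v^{com}$ identified with $v$, with $S^\downarrow$ in place of $L\cap S$, and with $q^{risk}$ in place of $q^{detect}$. All its states, including $q^{risk}$, are marked. Its completion $\overline{S^{\downarrow,A}}$ sends missing transitions to an unmarked sink.
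\end{itemize}
A state of $\mathcal P$ is \emph{bad} if $OCNS^A$ has detected the attack and the plant is outside $Q_d$.

This marking is too generous. In Example IV.1 with $O=\{\varepsilon,\ell\}$, no bad state of $\mathcal P$ is reachable, by the argument given there. The string
\[
\{h,\ell\}\ \ h\ \ \ell^\#\ \ stop\ \ \{h,\ell,c\}\ \ c
\]
is marked, since $c$ leads to $q^{risk}$. The criterion of \cite[Theorem IV.5]{TLZS} is thus met by the attacker $\Delta^*$, although no attacker is successful. The supervisor $S^\downarrow$ never enables $c$, and the attacker cannot enable it either. This observation concerns the text of \cite{TLZS}; we make no claim about the marking in \cite{TLZSj}.

To repair $S^{\downarrow,A}$, remove the transitions into $q^{risk}$ labelled by $\Sigma_c-\Sigma_{c,a}$, and take $q^{risk}$ to be deadlocked before completion. The repaired automaton allows an event of its alphabet exactly when (d) holds for $S^\downarrow$.

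\medskip
\emph{Corollary IV.1:} Under the assumptions of Theorem IV.2 and with this repair, $A$ is successful iff $\mathcal P\|A$ reaches a marker state and no bad state. A supremal such supervisor of $\mathcal P$ solves Problem 1.

\emph{Proof:} After issuing $\gamma$ at a view $v\in S^\uparrow$, $NS$ can confine all later views to $v(\gamma\cap\Sigma_o)\Sigma_u^*$, and it cannot prevent any of these. So it allows $\gamma$ iff that set avoids $D$. Inductively, $OCNS^A$ offers at $v$ exactly the commands with
\[
\{\sigma\mid v\sigma\in O\}\subseteq\gamma\cap\Sigma_o\subseteq\{\sigma\mid v\sigma\in S^\uparrow\}.
\]
Every admissible supervisor issues such commands. Conversely, a string of $OCNS^A$ contains at most one command $\gamma_v$ for each view $v$. By \eqref{eq:interval}, the supervisor $\bigl(O\cup\bigcup_v v(\gamma_v\cap\Sigma_o)\bigr)\Sigma_u^*$ is admissible, and it issues these same commands. Hence $L(\mathcal P)$ is the union of $L(\mathcal B_S)$ over admissible $S$, with the same detections. So $\mathcal P\|A$ avoids the bad states iff $A$ is covert against all admissible supervisors.

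Cut a marked string of $\mathcal P$ at the event that enters $Q_d$, and erase the commands. The result is a damaging run in which every event other than $stop$ passes (d) for $S^\downarrow$. Each $stop$ passes too, since its view is a prefix of the view before the last event. So the run lies in $F$. Conversely, a run in $F$ comes from a string of $\mathcal B_{S^\downarrow}$, and that string is marked in $\mathcal P$. Theorem IV.1 now gives the equivalence. Supremality carries over by \eqref{eq:loop}, because $L(\mathcal B_S)\subseteq L(\mathcal P)$ for every admissible $S$. \done

\section{Conclusions}

When controllable events are observable, each attacked run has a least safe consistent supervisor that permits it, provided it has any. Testing each run against that supervisor turns covertness against infinitely many supervisors into the avoidance of one regular language. The reduction, the decidability and the supremal attacker then follow from elementary automaton constructions, with a singly exponential bound. The argument uses $\Sigma_c\subseteq\Sigma_o$ throughout, and does not address unobservable controllable events or the damage-nonblocking goal.

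\end{document}
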